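\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\setlist[enumerate]{label=\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PM}{\textnormal{PM}}
\newcommand{\PMP}{\textnormal{PMP}}
\newcommand{\SPMP}{\textnormal{SPMP}_{\textnormal{sym}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On Self-Oscillations of Periodic Monotonicity Preserving Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point theorems are proven for Lur'e systems whose linear part is periodic monotonicity preserving (PMP), i.e., maps signals with one peak per period to signals of the same kind. The first theorem concerns causal continuous-time systems that have a nonnegative integrable impulse response and are PMP for every period, in negative feedback with a bounded, continuous and nondecreasing non-linearity. If the linearization at the equilibrium exists, is unstable and has no imaginary poles, then the loop has a single-peaked self-oscillation. Neither symmetry nor a quantitative filter hypothesis is required. For series connections of lags, dead times and moving averages, each phase crossover with small-signal gain above one yields its own oscillation.

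The second theorem concerns odd sigmoids that are concave in log-log coordinates (e.g., relay, saturation, $\tanh$) and systems that are strictly PMP on the half-wave symmetric signals of a given frequency. If the small-signal gain at this frequency exceeds one, then iterating the loop gain drives every non-zero symmetric single-peaked signal to one and the same waveform, up to time-shifts. This defines a describing function that is exact for such oscillations. In discrete time, a PMP system with sufficient gain at period $T$ is shown to oscillate with this period once a suitable fractional delay is inserted.
\end{abstract}

\section{Introduction}
Cellular clocks, neural rhythms and the test signal of a relay autotuner all originate in feedback loops that oscillate without being driven. A standard model is the Lur'e system, in which a linear time-invariant (LTI) system $G$ with impulse response $g$ is closed by a static non-linearity $\psi$. Its self-oscillations are the non-constant periodic solutions of
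\begin{equation}\label{eq:lure}
u=-g\ast\psi(u).
\end{equation}
In practice, they are predicted by the describing function method, which discards all higher harmonics. The rigorous versions of this method \cite{bergen,mees} require these harmonics to be sufficiently attenuated in relation to the slopes of $\psi$. Global Hopf bifurcation \cite{fiedler} needs no such hypothesis, but by itself does not prevent the period from becoming unbounded before the gain of interest is reached.

Grussler \cite{grussler} proposed to solve \eqref{eq:lure} directly on the set of \emph{periodically monotone} (PM) signals, which have one peak per period. This set is invariant under the loop gain $u\mapsto-g\ast\psi(u)$ if $\psi$ is monotone and $G$ is \emph{periodic monotonicity preserving} (PMP). He characterized the discrete-time PMP systems, complementing the continuous-time result of Ruscheweyh and Salinas \cite{ruscheweyh}, and left the fixed-point theorems themselves to future work. Since then, existence has been studied for relays with decreasing impulse responses \cite{tong1}, and necessary conditions have been found for general non-linearities \cite{tong2}. To our knowledge, there is still no fixed-point theorem for the PMP class. Invariance alone does not provide one: the set of PM signals is not convex, it contains the equilibrium, and the period is unknown.

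The present work overcomes these obstacles and establishes three results.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{Existence.} Let $g\ge0$ be causal, integrable and PMP for every period, and let $\psi$ be bounded, continuous, nondecreasing and differentiable at the equilibrium. If the linearization is unstable and free of imaginary poles, then there is a PM self-oscillation. A lower bound on the number of oscillations and a frequency band for each can be read off the Nyquist curve (Theorem~\ref{thm:exist}).
\item \emph{Exact describing function.} Let $\psi$ be a sigmoid in the sense of Definition~\ref{def:sigmoid}, and let $G$ be strictly PMP on half-wave symmetric signals of a frequency $\omega$ at which the small-signal gain exceeds one. Then, up to time-shifts, exactly one non-zero symmetric PM waveform is reproduced by the loop gain, and it attracts all others (Theorem~\ref{thm:unique}). Its describing function $N^\ast(\omega)$ makes $G(i\omega)N^\ast(\omega)=-1$ necessary and sufficient for a symmetric PM self-oscillation of frequency $\omega$.
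\item \emph{Discrete time.} Under a gain condition, the systems characterized in \cite{grussler} have a PM self-oscillation of the prescribed period once a suitable fractional delay is inserted (Theorem~\ref{thm:discrete}). Some such adjustment is unavoidable.
\end{enumerate}

These results relate to the literature as follows. Firstly, for cascades of lags and dead times, the existence of an oscillation is known from the theory of cyclic feedback systems \cite{hastings,mpsmith,mpsell,ivanov}, and for scalar delay equations so is multiplicity \cite{mp}. That theory tracks the sign changes of a state. The PMP class is larger: it contains all moving averages, which are not variation diminishing. A single moving average is treated in \cite{chow} for odd feedback and in \cite{griette} for slowly oscillating solutions without symmetry. Result (R1) applies to the entire class and uses no state.

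Secondly, (R2) does for sigmoids what Tsypkin's locus \cite{tsypkin} does for the relay, where the waveform is known beforehand. Its proof adapts the theory of concave operators on cones \cite{krasnoselskii,thompson} to a non-convex set, by comparing one signal with all shifts and multiples of another. This kind of comparison goes back to Kolmogorov \cite{kolmogorov}. It is also a counterpart of the nested phase curves used for first order delay equations by Kaplan and Yorke \cite{kaplan}, Nussbaum \cite{nussbaum} and Cao \cite{cao}, and our condition on $\psi$ is a non-strict form of Cao's. We make no claims about orbital stability or about uniqueness of the frequency.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:pm} collects properties of PM signals and PMP systems. Results (R1)--(R3) are presented in Sections~\ref{sec:exist}--\ref{sec:discrete} and followed by examples and a conclusion. Most proofs are given in the appendix.

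\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Except in Section~\ref{sec:discrete}, time is continuous, and periodic signals are real-valued and normalized to period $2\pi$. We write
\[
\hat u(k):=\frac1{2\pi}\int_0^{2\pi}u(t)e^{-ikt}\,dt,\qquad \overline{u}:=\hat u(0),\qquad u^s(t):=u(t+s).
\]
The supremum norm is $\|u\|$, and $\|u\|_2$ is the root mean square. A signal is \emph{(half-wave) symmetric} if $u(t+\pi)=-u(t)$. The principal logarithm on $\C\setminus(-\infty,0]$ is denoted by $\Log$. A function \emph{alternates} at $t_1<t_2<t_3<t_4$ if its values at these points lie alternately strictly above and strictly below some level.

\subsection{Linear Dynamic Systems}
An LTI system is given by $g\in L^1(\R)$ with $g(t)=0$ for $t<0$, and $G(s)=\int_0^\infty g(t)e^{-st}dt$ is its transfer function. At frequency $\omega>0$, it acts on normalized signals by
\[
[\cS_\omega u](t):=\int_0^\infty g(r)\,u(t-\omega r)\,dr,
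\]
which multiplies $\hat u(k)$ by $G(ik\omega)$. The \emph{loop gain} is $\cF_\omega u:=-\cS_\omega\psi(u)$. The signal $t\mapsto u(\omega t)$ solves \eqref{eq:lure} if and only if $u=\cF_\omega u$, in which case a non-constant $u$ is a \emph{self-oscillation of frequency $\omega$}. If $\hat u(1)\neq0$, we call
\[
N(u):=\widehat{\psi(u)}(1)\,/\,\hat u(1)
\]
the \emph{describing function of $\psi$ at the waveform $u$}. It is shift-invariant, and it is the classical describing function if $u$ is a sinusoid.

\section{Periodic Monotonicity}\label{sec:pm}
This section provides the properties of PM signals and PMP systems that our theorems rest on.

\begin{defn}[Periodic Monotonicity \& Its Preservation]
A continuous periodic signal $u$ is \emph{periodically monotone} ($u\in\PM$) if, for some $a<b<a+2\pi$, it is nondecreasing on $[a,b]$ and nonincreasing on $[b,a+2\pi]$. We write $G\in\PMP(\omega)$ if $\cS_\omega$ maps $\PM$ into itself.
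\end{defn}
Equivalently, $u\in\PM$ does not alternate at any four points of one period. Hence, $\PM$ is closed under uniform limits, shifts and composition with continuous monotone functions. Our first lemma, proven in Appendix~\ref{app:harmonic}, shows that the first harmonic assigns an amplitude and a phase to every non-constant PM signal.

\begin{lem}\label{lem:harmonic}
Let $u,v\in\PM$ be non-constant, with the same points $a$ and $b$. Then:
\begin{enumerate}
\item $\hat u(1)\neq0$ and $\hat v(1)/\hat u(1)\notin(-\infty,0]$.
\item $|\hat u(k)|\le5^{k-1}|\hat u(1)|$ for all $k\ge1$.
\end{enumerate}
\end{lem}
In particular, a PM self-oscillation of frequency $\omega$ has the minimal period $2\pi/\omega$.

Let $V_n$ be the \emph{de la Vall\'ee Poussin mean}, i.e., the periodic convolution with the probability density proportional to $(1+\cos t)^n$. Its outputs are trigonometric polynomials of degree at most $n$, it multiplies $\hat u(1)$ by $c_n:=n/(n+1)$, and $V_nu\to u$ uniformly for continuous $u$. We use the following classical facts.

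\begin{prop}\label{prop:classic}\mbox{}
\begin{enumerate}
\item $V_n$ does not increase the number of sign changes per period \cite{polya}. As it fixes constants, it maps $\PM$ into itself.
\item A probability density on $\R$ whose convolution with every unimodal distribution is unimodal agrees almost everywhere with a log-concave function \cite{ibragimov}.
\item A log-concave $g\ge0$ satisfies $g(t_1-r_1)g(t_2-r_2)\ge g(t_1-r_2)g(t_2-r_1)$ for all $t_1<t_2$ and $r_1<r_2$ \cite{karlin}.
\end{enumerate}
\end{prop}

The PMP property can be checked on the periodic summation of $g$ by the criterion in \cite{ruscheweyh}. For our examples, the first of the next two lemmas suffices. Both are proven in Appendix~\ref{app:systems}.

\begin{lem}\label{lem:elements}
Dead times $e^{-\tau s}$, lags $1/(s+p)$ with $p>0$, and moving averages $(1-e^{-\ell s})/(\ell s)$ with $\ell>0$ map $\PM$ into itself at every frequency.
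\end{lem}

\begin{lem}\label{lem:pmp}\mbox{}
\begin{enumerate}
\item If $G\in\PMP(\omega)$, then $|G(ik\omega)|\le|G(i\omega)|$ for all $k\ge1$.
\item If $g\ge0$ and $G\in\PMP(\omega)$ for all $\omega>0$, then $g$ is log-concave up to a null set.
\end{enumerate}
\end{lem}

\section{Existence of Self-Oscillations}\label{sec:exist}
Our first main result is derived under the following assumptions.

\begin{ass}\label{ass:psi}
$\psi$ is bounded, continuous and nondecreasing, $\psi(0)=0$, and $\kappa:=\psi'(0)\in(0,\infty)$ exists.
\end{ass}
\begin{ass}\label{ass:G}
$g\ge0$, $G(0)>0$ and $G\in\PMP(\omega)$ for all $\omega>0$.
\end{ass}
The condition $\psi(0)=0$ only moves the unique equilibrium to the origin. By Assumption~\ref{ass:psi}, there is a finite $K\ge\kappa$ such that $0<\psi(r)/r\le K$ for all $r\neq0$.

\subsection{Waveforms \& Periods}
We describe a signal by its waveform, amplitude and frequency. Although the waveforms do not form a convex set, they are topologically trivial.

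\begin{lem}\label{lem:shapes}
Let $B_n$ be the set of trigonometric polynomials $y\in\PM$ of degree at most $n$ with $\overline y=0$ and $\hat y(1)=1$. Then $B_n$ is homeomorphic to a compact contractible polyhedron.
\end{lem}
\begin{proof}
$B_n$ is closed, and it is bounded by Lemma~\ref{lem:harmonic}. The absence of alternation is a first-order condition on the coefficients, with quantifiers over four points of the unit circle. Thus, $B_n$ is semialgebraic and can be triangulated \cite{bochnak}. For $\lambda\in(0,1]$, the multiplier $\lambda^{k^2}$ is a limit of powers of the multipliers $\sin(k\ell)/(k\ell)$ of centered moving averages. By Lemma~\ref{lem:elements}, the signal $\sum_{k\neq0}\lambda^{k^2-1}\hat y(k)e^{ikt}$ therefore stays in $B_n$. Letting $\lambda\to0$ contracts $B_n$ to $2\cos t$.
\end{proof}

The second ingredient is an a priori bound on the period, which is proven in Appendix~\ref{app:period}.

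\begin{lem}\label{lem:period}
Let Assumptions~\ref{ass:psi} and~\ref{ass:G} hold and $C>0$. For all sufficiently small $\omega>0$, the equation $u^\beta=\cF_\omega u$ has no non-constant solution $u\in\PM$ with $|\beta|\le C\omega$.
\end{lem}

\subsection{A Fixed-Point Theorem}
An integrable log-concave function decays exponentially. So by Lemma~\ref{lem:pmp}, the Nyquist curve $\omega\mapsto G(i\omega)$ is real-analytic. It tends to zero and its imaginary part has a negative slope at $\omega=0$. Hence, it meets $(-\infty,-1/\kappa]$ at finitely many frequencies. We sort these by their unwrapped phase.

\begin{defn}[Lobes \& Sheets]
A \emph{lobe} is a maximal interval in $(0,\infty)$ on which $G(i\omega)\neq0$. A \emph{sheet} is a continuous function $L$ on a lobe such that $e^{L(\omega)}=-\kappa G(i\omega)$. Its \emph{index} $\nu(L)$ is the number of downward minus the number of upward crossings of $L$ through the half-line $(0,\infty)$.
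\end{defn}

\begin{thm}\label{thm:exist}
Under Assumptions~\ref{ass:psi} and~\ref{ass:G}, the following hold:
\begin{enumerate}
\item For each sheet $L$ without zeros and with $\nu(L)\neq0$, there is a self-oscillation $u\in\PM$ whose frequency $\omega$ lies in the lobe of $L$ and satisfies
\begin{equation}\label{eq:label}
L(\omega)+\Log\big(N(u)/\kappa\big)=0.
\end{equation}
In particular, $|\Im L(\omega)|<\pi$, and different sheets yield oscillations that are not time-shifts of each other.
\item If $1+\kappa G$ has a zero in the open right half-plane and none on the imaginary axis, then \eqref{eq:lure} has a periodically monotone self-oscillation.
\end{enumerate}
\end{thm}
The proof is given in Appendix~\ref{app:exist}. It treats the left-hand side of \eqref{eq:label} as a vector field in the plane of amplitude and frequency. By Lemma~\ref{lem:harmonic}, $\psi$ never turns the first harmonic by $\pi$, so this field is single-valued. By Lemma~\ref{lem:shapes}, the higher harmonics do not affect its degree, however large they are. These two facts replace the filter hypothesis of \cite{bergen,mees}.

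\subsubsection{Application to LTI Systems}
If the phase is strictly decreasing on each lobe, then every crossing counts.

\begin{cor}\label{cor:series}
Let Assumption~\ref{ass:psi} hold and
\[
G(s)=\gamma\,e^{-\tau s}\prod_{j=1}^{n}\frac1{s+p_j}\prod_{j=1}^{m}\frac{1-e^{-\ell_js}}{\ell_js},\qquad \gamma,p_j,\ell_j>0,\quad\tau\ge0,\quad n+m\ge1.
\]
For each $\omega_0>0$ with $G(i\omega_0)\in(-\infty,-1/\kappa)$, there is a PM self-oscillation whose frequency $\omega$ lies in the lobe of $\omega_0$, and the unwrapped phases of $G$ at $\omega$ and $\omega_0$ differ by less than $\pi$. Different $\omega_0$ yield different frequencies.
\end{cor}
\begin{proof}
Assumption~\ref{ass:G} holds by Lemma~\ref{lem:elements}, and the phase is strictly decreasing on each lobe. The sheet with $L(\omega_0)\in(0,\infty)$ is therefore real only at $\omega_0$. It has no zeros and $\nu(L)=1$. The bands $\{|\Im L|<\pi\}$ of different sheets are disjoint.
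\end{proof}

\section{An Exact Describing Function}\label{sec:df}
For odd saturating non-linearities, the fixed-point can be found by iteration. In this section, Assumptions~\ref{ass:psi} and~\ref{ass:G} are replaced by Definitions~\ref{def:sigmoid} and~\ref{def:strict}. In particular, $g$ may change sign and $\psi$ may be a relay.

\begin{defn}[Sigmoid]\label{def:sigmoid}
An odd, bounded and nondecreasing $\psi$ is a \emph{sigmoid} if $\psi(r)/r$ is positive and nonincreasing on $(0,\infty)$ and $\xi\mapsto\log\psi(e^\xi)$ is concave. Its \emph{small-signal gain} is $\kappa:=\lim_{r\downarrow0}\psi(r)/r\in(0,\infty]$.
\end{defn}
For piecewise smooth $\psi$, the last two conditions say that $r\psi'(r)/\psi(r)$ is nonincreasing and at most one. Examples are the ideal relay, the saturation, $\tanh$ and $\arctan$. Every sigmoid is continuous away from zero and, for $\lambda\in[0,1]$ and $r>0$,
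\begin{equation}\label{eq:sigmoid}
\psi(\lambda r)\ge\lambda\psi(r),\qquad \psi(\lambda r)/\psi(r)\ \text{ is nondecreasing in } r.
\end{equation}

Let $\cV$ be the set of bounded measurable symmetric signals $w$ that are nonnegative almost everywhere on some interval $(a,a+\pi)$, and let $\cV^\ast:=\cV\setminus\{0\}$. For $w\in\cV^\ast$,
\begin{equation}\label{eq:halfplane}
-2\pi\Im\big(e^{ia}\hat w(1)\big)=\int_0^{2\pi}w(t)\sin(t-a)\,dt>0.
\end{equation}
Let $\cW\subset\cV^\ast$ consist of the symmetric $C^1$ signals with exactly two zeros per period, both of them simple. This set is open in the space of symmetric $C^1$ signals.

\begin{defn}[Strict Preservation on Symmetric Signals]\label{def:strict}
We write $G\in\SPMP(\omega)$ if $g$ is absolutely continuous on $\R$ with $\dot g\in L^1$, and $\cS_\omega$ maps $\cV^\ast$ into $\cW$.
\end{defn}
The elements of $\cV$ are the derivatives of symmetric Lipschitz PM signals. So this is a continuous-time form of the strict PMP property of \cite{grussler}, required for symmetric signals only.

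\subsection{Comparison of Signals}
For bounded symmetric $x$ and $y$, define
\[
m(x,y):=\sup\big\{c\ge0:\ y-\lambda x^s\in\cV^\ast\text{ for all }\lambda\in[0,c),\ s\in\R\big\}.
\]
This measures how far $x$ can be scaled before one of its shifts coincides with $y$ or crosses it more than twice per period. It is unchanged if either argument is shifted. By \eqref{eq:halfplane}, no signal in $\cV^\ast$ has a vanishing first harmonic, so
\begin{equation}\label{eq:gauge}
m(x,y)\ge c\quad\Longrightarrow\quad|\hat y(1)|\ge c\,|\hat x(1)|.
\end{equation}
By linearity, a system in $\SPMP(\omega)$ cannot decrease $m$. The key step, proven in Appendix~\ref{app:compare}, is the corresponding statement for the non-linearity.

\begin{lem}\label{lem:compare}
Let $\psi$ be a sigmoid, let $x,y\in\PM$ be symmetric and non-zero, and let $0<c\le\min\{1,m(x,y)\}$. Then:
\begin{enumerate}
\item $c\|x\|\le\|y\|$.
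\item $\psi(y)-\mu\psi(x^s)\in\cV^\ast$ for all $\mu\in[0,c)$ and $s\in\R$. This also holds for $\mu=c$, provided that $c<1$ and $\psi$ is not linear on $[0,\|x\|]$.
\end{enumerate}
\end{lem}

\subsection{Convergence of the Loop Gain}
A \emph{wave} of frequency $\omega$ is a non-zero symmetric $u\in\PM$ such that $\cF_\omega u=u^\beta$ for some $\beta\in\R$. It is a self-oscillation precisely if $\beta\in2\pi\mathbb Z$.

\begin{thm}\label{thm:unique}
Let $\psi$ be a sigmoid and $G\in\SPMP(\omega)$.
\begin{enumerate}
\item If $\kappa|G(i\omega)|<1$, then there is no wave of frequency $\omega$.
\item If $\kappa|G(i\omega)|>1$, then there is a wave $u_\omega$ of frequency $\omega$, and it is unique up to shifts. Moreover, every non-zero symmetric $x\in\PM$ satisfies
\[
\lim_{n\to\infty}\ \min_{s}\big\|\cF_\omega^n x-u_\omega^s\big\|_{C^1}=0.
\]
\end{enumerate}
\end{thm}
In the second case, we define the \emph{exact describing function} by
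\[
N^\ast(\omega):=N(u_\omega)=\lim_{n\to\infty}N(\cF_\omega^nx).
\]
If $x$ is a sinusoid, then the term $n=0$ is the classical describing function. The limit depends on $G$, but not on $x$.

\begin{cor}\label{cor:df}
Let $\psi$ be a sigmoid, and let $\Omega$ be an interval of frequencies on which $G\in\SPMP(\omega)$ and $\kappa|G(i\omega)|>1$. Then:
\begin{enumerate}
\item A symmetric PM self-oscillation of frequency $\omega\in\Omega$ exists if and only if $G(i\omega)N^\ast(\omega)=-1$. It is then unique up to shifts.
\item For each $\omega\in\Omega$, there is exactly one $\tau\in[0,2\pi/\omega)$ for which the loop with linear part $e^{-\tau s}G(s)$ has such an oscillation.
\item $N^\ast$ is continuous on $\Omega$, with $|G(i\omega)N^\ast(\omega)|=1$ and $\Re N^\ast(\omega)>0$. In particular, the equation in i) has a solution if a continuous argument of $-G(i\omega)$ takes both values $\pm\pi/2$ on $\Omega$.
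\end{enumerate}
\end{cor}
Theorem~\ref{thm:unique} and Corollary~\ref{cor:df} are proven in Appendix~\ref{app:unique}. Apart from the borderline case $\kappa|G(i\omega)|=1$, the classical method thus decides without error at which frequencies the gain suffices for a symmetric PM oscillation.

\subsubsection{Application to LTI Systems}
One second order factor is enough for strictness, as shown in Appendix~\ref{app:strict}.

\begin{lem}\label{lem:strict}
Let $G$ be a series connection of dead times, systems in $\PMP(\omega)$, and at least one real factor $1/((s+p_1)(s+p_2))$ with $\Re p_j>0$ and $|\Im p_j|<\omega$. If $G(i\omega)\neq0$, then $G\in\SPMP(\omega)$.
\end{lem}

\section{Discrete-Time Systems}\label{sec:discrete}
Now let $g\in\ell_1$ have the transfer function $G(z)$ and the convolution operator $\cS_g$. As in \cite{grussler}, $\PM(T)$ denotes the $T$-periodic sequences with a unimodal period and $\PMP(T)$ the operators that preserve them.

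Theorem~\ref{thm:exist} uses the frequency as a continuous unknown to balance the phase. An integer period cannot play this role. For instance, $G(z)=z^{-1}$ is in $\PMP(T)$ for all $T$. Yet $u(t+2)$ is then a nondecreasing function of $u(t)$, so no period above two occurs at any gain. An adjustable delay restores the missing unknown.

\begin{thm}\label{thm:discrete}
Let Assumption~\ref{ass:psi} hold, $T\ge4$, $\cS_g\in\PMP(T)$, $G(1)\ge0$ and
\[
\kappa\,|G(e^{2\pi i/T})|\cos(\pi/T)>1.
\]
Then there are $d\in\{0,\dots,T-1\}$ and $\theta\in[0,1)$ such that the loop with linear part $z^{-d}(1-\theta+\theta z^{-1})G(z)$ has a self-oscillation in $\PM(T)$ of minimal period $T$.
\end{thm}
The proof is given in Appendix~\ref{app:discrete}. By \cite{grussler}, the hypothesis $\cS_g\in\PMP(T)$ can be verified from the periodic summation of $g$ in $\mathcal O(T)$ operations.

\section{Examples}
\subsection{Uniformly Distributed Delay -- Coexisting Oscillations}
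Let $p>0$, let $\psi$ satisfy Assumption~\ref{ass:psi}, and consider
\[
\dot u(t)=-p\,u(t)-\int_0^1\psi(u(t-r))\,dr.
\]
After centering at the equilibrium, this includes the repression of a gene through a Hill function, which is not odd. Here, $G(s)=(1-e^{-s})/(s(s+p))$, and the lobes are $(2\pi j,2\pi(j+1))$ for $j\ge0$. The $j$-th lobe contains exactly one phase crossover $\omega_j$, given by
\[
\frac{\omega_j}{2}+\arctan\frac{\omega_j}{p}=(j+1)\pi,\qquad\text{where}\qquad G(i\omega_j)=-\frac{2}{p^2+\omega_j^2}.
\]
By Corollary~\ref{cor:series}, each $j$ with $2\kappa>p^2+\omega_j^2$ yields a single-peaked periodic solution with minimal period in $(\frac1{j+1},\frac1j)$, where $\frac10:=\infty$. Hence, the number of coexisting oscillations grows at least in proportion to $\sqrt\kappa$.

\subsection{Underdamped Plant -- Relay \& Saturation}
Let $\psi$ be a sigmoid and $G(s)=e^{-\tau s}/(s^2+2s+2)$. The impulse response changes sign, but $G\in\SPMP(\omega)$ for all $\omega>1$ by Lemma~\ref{lem:strict}, and $|G(i\omega)|^{-2}=4+\omega^4$. Fix $\omega>1$. If $4+\omega^4<\kappa^2$, then exactly one $\tau\in[0,2\pi/\omega)$ produces a symmetric PM self-oscillation of frequency $\omega$. If $4+\omega^4>\kappa^2$, then none does.

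Next, fix $0<\tau<\arctan\frac12$. The phase lag then equals $\pi/2$ at some $\omega_->1$ and $3\pi/2$ at some $\omega_+>\omega_-$. By Corollary~\ref{cor:df}, every sigmoid with $\kappa^2>4+\omega_+^4$, including the relay, sustains an oscillation with frequency in $(\omega_-,\omega_+)$.

\section{Conclusion}
The invariance of periodically monotone signals is a sufficient basis for fixed-point theorems. For nonnegative continuous-time kernels that are PMP at all periods and for bounded continuous monotone feedback, an unstable hyperbolic equilibrium forces a single-peaked oscillation. For sigmoids and strictly PMP systems, the symmetric single-peaked waveform at each frequency with small-signal gain above one is unique and computable by iteration. The search for such oscillations thereby reduces to one scalar phase equation. The number of its solutions and the orbital stability of the oscillations are not determined here. In particular, the convergence in Theorem~\ref{thm:unique} concerns the iteration of the loop gain, not the evolution in time.

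\appendix

\section{Proof to Lemma~\ref{lem:harmonic}}\label{app:harmonic}
After a common shift, $[a,b]=[-d,d]$ with $0<d<\pi$. The measure $d\eta:=(\cos t-\cos d)\,du(t)$ on the circle is nonnegative. It is non-zero, because $du\neq0$ has no atoms. With $q_k:=\int e^{-ikt}du=2\pi ik\,\hat u(k)$, we have
\[
\int e^{-ikt}\,d\eta=\tfrac12(q_{k+1}+q_{k-1})-q_k\cos d.
\]
For $k=0$, this shows that the mass of $\eta$ is $\Re q_1>0$. The same applies to $v$, so $\hat u(1)$ and $\hat v(1)$ lie in one open half-plane whose boundary passes through zero. This proves i). For $k\ge1$, we obtain $|q_{k+1}|\le|q_{k-1}|+2|q_k|+2|q_1|$. Since $q_0=0$, induction yields $|q_k|\le5^{k-1}|q_1|$ and thus ii).

\section{Proofs to Lemmas~\ref{lem:elements} and~\ref{lem:pmp}}\label{app:systems}
\emph{Lemma~\ref{lem:elements}.} A dead time is a shift. For a moving average, consider $z(t)=\int_{t-h}^tu$ with $u\in\PM$. Full periods contribute constants, so we may assume $0<h<2\pi$. By approximation, we may also assume that $u$ is strictly monotone on both arcs. If $\dot z(t)=u(t)-u(t-h)=0$, then the arc $[t-h,t]$ equals $\{u\ge\gamma\}$ or $\{u\le\gamma\}$, where $\gamma=u(t)$. The lengths of these sets are strictly monotone in $\gamma$, so each case occurs for at most one $t$ per period. Thus, $\dot z$ has at most two zeros per period and $z\in\PM$.

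For a lag, we have $\omega\dot z+pz=u$. Approximation by moving averages lets us assume $u\in C^1$. If $z\notin\PM$, then $\dot z$ has alternating signs at some $t_1<t_2<t_3<t_4<t_1+2\pi$. The derivative of $\omega e^{pt/\omega}\dot z$ is $e^{pt/\omega}\dot u$. By the mean value theorem on the four intervals between these five points, $\dot u$ has alternating signs at four points of one period. Hence, $u\notin\PM$.

\medskip\noindent
\emph{Lemma~\ref{lem:pmp}.} i) Since $|\sin kt|\le k|\sin t|$, the signal $u=\cos t+k^{-2}\cos kt$ is in $\PM$. For $k\ge2$, applying Lemma~\ref{lem:harmonic} to $\cS_\omega^nu$ gives $k^{-2}|G(ik\omega)|^n\le5^{k-1}|G(i\omega)|^n$ for all $n$. Take $n$-th roots and let $n\to\infty$.

ii) We may assume $G(0)=1$. Let $w$ be a continuous unimodal density with compact support. For large $T$, its $T$-periodic summation $w_T$ is periodically monotone, and so is $g\ast w_T$. By dominated convergence, $g\ast w_T\to g\ast w$ pointwise. Therefore, $g\ast w$ does not alternate at any four points of $\R$. As it is nonnegative and vanishes at infinity, it is unimodal: a dip between two higher values, together with a distant point, would be an alternation. The densities $w$ are weakly dense in the unimodal distributions, and weak limits of unimodal distributions are unimodal. Proposition~\ref{prop:classic}~ii) now applies.

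\section{Proof to Lemma~\ref{lem:period}}\label{app:period}
Suppose there are solutions $(u_j,\omega_j,\beta_j)$ with $\omega_j\to0$. We may assume $\tau_j:=\beta_j/\omega_j\to\tau$. After a shift, $v_j(t):=u_j(\omega_jt)/\|u_j\|$ satisfies $|v_j(0)|=1$ and
\[
v_j(\cdot+\tau_j)=-g\ast(k_jv_j)
\]
with measurable $k_j:\R\to[0,K]$. Since translation is continuous in $L^1$, the $v_j$ are equicontinuous. Along a subsequence, $v_j\to v$ locally uniformly and $k_j\to k$ weak-$\ast$ in $L^\infty$, so that
\begin{equation}\label{eq:limit}
v(\cdot+\tau)=-g\ast(kv),\qquad0\le k\le K,\qquad|v|\le|v(0)|=1.
\end{equation}
As the periods tend to infinity, $v$ does not alternate at any four points of $\R$. Hence, it has limits at $\pm\infty$. If one of them were positive, then $kv\ge0$ near that end, and \eqref{eq:limit} with $g\ge0$ would make the same limit nonpositive. A negative limit is excluded likewise, so both limits are zero.

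Consequently, $v$ shows neither of the sign patterns $(+,-,+)$ and $(-,+,-)$, since a distant fourth point would create an alternation about a small level. By \eqref{eq:limit}, $v$ takes both signs. After replacing $v$ by $-v$ if necessary, all its positive values precede all its negative values.

Let $P:=g\ast\max\{kv,0\}$ and $Q:=g\ast\max\{-kv,0\}$. By Lemma~\ref{lem:pmp}, $g$ is log-concave. Integrating the inequality of Proposition~\ref{prop:classic}~iii) against the positive part of $kv$ in $r_1$ and its negative part in $r_2$ gives
\[
P(t_1)Q(t_2)\ge Q(t_1)P(t_2)\qquad\text{for all }t_1<t_2.
\]
Now choose $t_1<t_2$ with $v(t_1+\tau)>0>v(t_2+\tau)$. By \eqref{eq:limit}, $0\le P(t_1)<Q(t_1)$ and $0\le Q(t_2)<P(t_2)$, which is a contradiction.

\section{Proof to Theorem~\ref{thm:exist}}\label{app:exist}
Item ii) follows from i). Indeed, by the argument principle, the number of zeros of $1+\kappa G$ in the right half-plane is twice the net number of clockwise crossings of $G(i\omega)$, $\omega>0$, through $(-\infty,-1/\kappa)$. Each crossing belongs to exactly one sheet, so the number of zeros is $2\sum_L\nu(L)$. Some sheet thus has a non-zero index, and no sheet has a zero. It remains to prove i), for which we fix $L$.

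\paragraph{Step 1: A finite-dimensional problem.}
For $y\in B_n$ and $A\ge0$, let $u:=b+Ay$, where the bias $b$ solves
\begin{equation}\label{eq:bias}
b+G(0)\,\overline{\psi(b+Ay)}=0.
\end{equation}
The left-hand side increases at least as fast as $b$, so $b$ is unique and continuous in $(y,A)$. By \eqref{eq:bias}, $u$ is neither positive everywhere nor negative everywhere. Hence, $u$ has a zero, $\|u\|\le2A\|y\|$, and $\psi(u)$ is non-constant if $A>0$. Set
\[
w(y,A):=\frac{\psi(u)-\overline{\psi(u)}}{A}\quad(A>0),\qquad w(y,0):=\kappa y.
\]
Since $\psi(r)=\kappa r+o(|r|)$, the map $w$ is continuous on $B_n\times[0,\infty)$. The signal $w$ is non-constant and rises and falls together with $y$. By Lemma~\ref{lem:harmonic}, $\hat w(1)\notin(-\infty,0]$. Note that $\hat w(1)=N(u)$ for $A>0$.

For $\omega$ in the lobe of $L$, define
\[
z:=-V_n\cS_\omega w,\qquad f(y,A,\omega):=L(\omega)+\Log\frac{c_n\hat w(1)}{\kappa},\qquad\Phi(y,A,\omega):=e^{-\Re f}z(\cdot-\Im f).
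\]
Then $z\in\PM$ and $\hat z(1)=e^f$, so $\Phi$ is a continuous map into $B_n$. If $\Phi(y,A,\omega)=y$ and $f(y,A,\omega)=i\beta$ with $\beta\in\R$, then \eqref{eq:bias} gives
\begin{equation}\label{eq:approx}
u^\beta=V_n\cF_\omega u.
\end{equation}

\paragraph{Step 2: Limits.}
Suppose that $\Phi(y_n,A_n,\omega_n)=y_n\in B_n$ and $f(y_n,A_n,\omega_n)=i\beta_n$ for infinitely many $n$, with $\omega_n$ in a compact subset of the lobe. The $\beta_n$ are bounded, so $(\omega_n,\beta_n)\to(\omega,\beta)$ along a subsequence. We claim that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $L(\omega)=i\beta$.
\item There is a non-constant $u\in\PM$ with $u^\beta=\cF_\omega u$ and $L(\omega)+\Log(N(u)/\kappa)=i\beta$.
\end{enumerate}
If $A_n=0$ infinitely often, then (a) holds. Otherwise, let $u_n$ be the corresponding signals and $\rho_n:=\|u_n\|>0$. By \eqref{eq:approx}, $\rho_n$ is bounded. Since $\|\psi(u_n)\|\le K\rho_n$ and $g\in L^1$, the same equation shows that the $u_n/\rho_n$ are equicontinuous. Along a further subsequence, $\rho_n\to\rho$ and $u_n/\rho_n\to v\in\PM$ uniformly. The limit has norm one and a zero, so it is non-constant and $\hat v(1)\neq0$.

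If $\rho=0$, then $\psi(u_n)/\rho_n\to\kappa v$. Thus, $N(u_n)\to\kappa$ and (a) holds. If $\rho>0$, then $u:=\rho v$ satisfies $N(u)\notin(-\infty,0]$ by Lemma~\ref{lem:harmonic}, and passing to the limit gives (b).

\paragraph{Step 3: A rectangle.}
Let $R:=[0,A_+]\times[\omega_-,\omega_+]$ with $A_+:=2G(0)\sup|\psi|$. The interval $[\omega_-,\omega_+]$ is taken in the lobe and such that its interior contains every $\omega$ with $L(\omega)\in(0,\infty)$. We choose it, together with a sign $\sigma\in\{\pm1\}$, so that the ray $\Lambda:=-i\sigma[0,\infty)$ has the following property for all large $n$:
\begin{equation}\label{eq:edges}
\Phi(y,A,\omega)=y\ \text{ and }\ \big(A=A_+\text{ or }\omega=\omega_\pm\big)\quad\Longrightarrow\quad f(y,A,\omega)\notin\Lambda.
\end{equation}
For $A=A_+$, this holds since $|e^f|\le G(0)\sup|\psi|/A_+<1$.

At each end of the lobe other than $0$, we have $G(i\omega)\to0$. There, we choose the endpoint such that $K|G(i\omega_\pm)|<1$, and show that $\Phi=y$ implies $\Re f\neq0$. For $A=0$, this follows from $\kappa\le K$. For $A>0$, suppose $\Re f=0$ and let $v:=\psi(u)$. From $v^2\le Kvu$ and $\overline v\,\overline u=-G(0)\overline v^2\le0$, we get
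\[
\|v-\overline v\|_2^2\le K\,\overline{vu}\le K\|v-\overline v\|_2\|u-\overline u\|_2.
\]
Together with \eqref{eq:approx}, Lemma~\ref{lem:pmp}~i) and Parseval's identity, this yields the contradiction
\[
0<\|u-\overline u\|_2\le|G(i\omega_\pm)|\,\|v-\overline v\|_2\le K|G(i\omega_\pm)|\,\|u-\overline u\|_2.
\]
If the lobe does not begin at $0$, then \eqref{eq:edges} is established with $\sigma:=1$.

If the lobe begins at $0$, then $L(0+)=\log(\kappa G(0))+i\vartheta$, where $\vartheta$ is an odd multiple of $\pi$. Let $\sigma$ be the sign of $\vartheta$. Since $\nu(L)\neq0$ and $|G(i\omega)|\le G(0)$, we have $\kappa G(0)>1$. By analyticity, there is a $C>0$ with $|\Im L(\omega)-\vartheta|\le C\omega$ for small $\omega$. Choose $\omega_-$ so small that this bound holds, $C\omega_-<\pi$, $\Re L(\omega_-)>0$, and Lemma~\ref{lem:period} applies. If $f(y,A,\omega_-)=i\beta\in\Lambda$, then
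\[
0\ge\sigma\beta\ge|\vartheta|-C\omega_--\pi\ge-C\omega_-.
\]
Suppose \eqref{eq:edges} failed at $\omega_-$ for infinitely many $n$. In Step~2, alternative (a) would contradict $\Re L(\omega_-)>0$, and (b) would contradict Lemma~\ref{lem:period}. So \eqref{eq:edges} holds in this case, too.

\paragraph{Step 4: The index.}
Identify $\C$ with $\R^2$, write $r=(A,\omega)$, and consider
\[
B_n\times R\to B_n\times\R^2,\qquad(y,r)\mapsto\big(\Phi(y,r),\,r-f(y,r)\big).
\]
Its fixed-points are the solutions of $\Phi=y$, $f=0$. On the edge $A=0$, we have $f=L(\omega)+\log c_n$, which is non-zero for large $n$ because $L$ has no zeros. By \eqref{eq:edges}, there is then no fixed-point in $B_n\times\partial R$. By Lemma~\ref{lem:shapes}, $B_n\times\R^2$ is an absolute neighborhood retract, so the fixed-point index on $B_n\times\operatorname{int}R$ is defined. This index is homotopy invariant, it is multiplicative for product maps, and it vanishes if there is no fixed-point \cite{granas}.

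Fix $M$ with $MA_+>\pi+\max_{[\omega_-,\omega_+]}|\Im L|$. We apply three homotopies, none of which creates a fixed-point in $B_n\times\partial R$.
\begin{enumerate}[label=\arabic*.]
\item Replace $f$ by $f+i\sigma\lambda MA$ and increase $\lambda$ from $0$ to $1$. Nothing changes for $A=0$. On the other edges, a zero would require $f\in\Lambda$, which \eqref{eq:edges} excludes when $\Phi=y$.
\item Use $\Phi(y,\lambda A,\omega)$ and $f(y,\lambda A,\omega)+i\sigma MA$, and decrease $\lambda$ from $1$ to $0$. Again, nothing changes for $A=0$. For $\omega=\omega_\pm$, apply \eqref{eq:edges} at the amplitude $\lambda A$. For $A=A_+$, the imaginary part is non-zero by the choice of $M$.
\item The vector field has now become $F(r)+\log c_n$, where $F(r):=L(\omega)+i\sigma MA$. It is independent of $y$, and for large $n$ it has no zero on $\partial R$ because $F$ has none. Contract $\Phi$ to a constant by Lemma~\ref{lem:shapes}.
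\end{enumerate}
For large $n$, the index therefore equals the winding number of $F(\partial R)$ about zero. On each of the edges $A=A_+$ and $\omega=\omega_\pm$, either $\Re F<0$ or $\sigma\Im F>0$, so their images avoid $[0,\infty)$. On the edge $A=0$, we have $F=L$. Hence, the index is $\pm\nu(L)\neq0$.

\paragraph{Step 5: Conclusion.}
For all large $n$, there is a solution of $\Phi=y$, $f=0$ in $B_n\times R$. We apply Step~2 with $\beta=0$. Alternative (a) is excluded, since $L$ has no zeros, and (b) is the claim. Finally, an oscillation determines both $\omega$ and $N(u)$, and therefore its sheet by \eqref{eq:label}.

\section{Proof to Lemma~\ref{lem:compare}}\label{app:compare}
i) Suppose that $\lambda\|x\|>\|y\|$ for some $\lambda<c$, and shift $x$ such that $x(0)=\|x\|$. For every $s$, the signal $w:=\lambda x-y^s$ lies in $\cV^\ast$ and has $w(0)>0$. So \eqref{eq:halfplane} holds with some $a\in(-\pi,0)$, which rules out $\hat w(1)\in(-\infty,0]$. However, by \eqref{eq:gauge}, $\hat w(1)=\lambda\hat x(1)-e^{is}\hat y(1)$ runs through a circle that encloses the origin. This is a contradiction.

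ii) Let $J$ be an interval of length $\pi$ on which $y$ rises from $-\|y\|$ to $\|y\|$, and fix $s$. For $\lambda\in[0,c)$, the signal $y-\lambda x^s\in\cV$ is negative at the left end of $J$ and positive at the right end, by i). Take any $t_1<t_2$ in $J$ and write $y_j:=y(t_j)$ and $x_j:=x^s(t_j)$. Since $y-\lambda x^s$ cannot have alternating signs at four points of $J$,
\begin{equation}\label{eq:nocross}
\text{there is no }\lambda\in[0,c)\text{ with }\quad y_1>\lambda x_1\quad\text{and}\quad y_2<\lambda x_2.
\end{equation}
Let $\mu\in[0,c]$ and suppose that
\begin{equation}\label{eq:cross}
\psi(y_1)>\mu\psi(x_1)\quad\text{and}\quad\psi(y_2)<\mu\psi(x_2).
\end{equation}
As $y_1\le y_2$, this forces $\mu>0$ and $x_1<x_2$. We derive a contradiction to \eqref{eq:nocross} in each of three cases.

\emph{Case $y_1<0<y_2$.} Then $x_1<0<x_2$. By \eqref{eq:sigmoid}, $\psi(|y_j|)<\mu\psi(|x_j|)\le\psi(c|x_j|)$, so $|y_j|<c|x_j|$ for $j=1,2$. Any $\lambda$ slightly below $c$ violates \eqref{eq:nocross}.

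\emph{Case $y_1\ge0$.} Then $x_2>0$ and, as before, $\lambda_0:=y_2/x_2\in[0,c)$. For $\lambda$ slightly above $\lambda_0$, we have $y_2<\lambda x_2$, and it remains to show $y_1>\lambda x_1$. This is clear if $x_1<0$. If $x_1=0$, then $y_1>0$ by \eqref{eq:cross}. If $x_1>0$, then \eqref{eq:sigmoid} and \eqref{eq:cross} give
\[
\frac{\psi(\lambda_0x_1)}{\psi(x_1)}\le\frac{\psi(\lambda_0x_2)}{\psi(x_2)}<\mu<\frac{\psi(y_1)}{\psi(x_1)},
\]
and hence $y_1>\lambda_0x_1$, which suffices.

\emph{Case $y_2\le0$.} Apply the previous case to $(-x_2,-y_2,-x_1,-y_1)$ in place of $(x_1,y_1,x_2,y_2)$.

Thus, no positive value of $\psi(y)-\mu\psi(x^s)$ on $J$ precedes a negative one. By symmetry, this signal lies in $\cV$. If it vanishes almost everywhere, then by i) and \eqref{eq:sigmoid},
\[
\mu\psi(\|x\|)=\psi(\|y\|)\ge\psi(c\|x\|)\ge c\,\psi(\|x\|).
\]
Hence, $\mu=c$ and equality holds throughout. If $c<1$, then $\log\psi(e^\xi)$ has slope one between $\log(c\|x\|)$ and $\log\|x\|$. As it is concave with slope at most one, $\psi$ is linear on $[0,\|x\|]$.

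\section{Proofs to Theorem~\ref{thm:unique} and Corollary~\ref{cor:df}}\label{app:unique}
We write $\cF=\cF_\omega$ and let $\mathcal U$ be the set of non-zero symmetric PM signals. We begin with three properties of $\cF$.

\emph{Invariance: $\cF$ maps $\mathcal U$ into $\mathcal U\cap\cW$.} If $x\in\mathcal U$, then $\psi(x)\in\cV^\ast$, so $\cF x\in\cW$. Further, $\psi(x)$ is a bounded almost everywhere limit of symmetric $C^1$ signals $v_j\in\PM$. Since $\dot v_j\in\cV$, we have $\cS_\omega\dot v_j\in\cV$ and therefore $\cS_\omega v_j\in\PM$. In the limit, $\cF x\in\PM$.

\emph{Compactness.} Since $g,\dot g\in L^1$, the operator $\cS_\omega$ maps bounded weak-$\ast$ convergent sequences to $C^1$ convergent ones, and it is norm-continuous in $\omega$ as a map $L^\infty\to C^1$. Also, $\cV$ contains the weak-$\ast$ limits of its bounded sequences. Hence, $\cF(\mathcal U)$ is relatively compact in $C^1$, and its non-zero limit points lie in $\mathcal U\cap\cW$. At such points, $\cF$ and $N$ are continuous, because $\psi$ is continuous away from zero and the signal has finitely many zeros per period.

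\emph{Comparison.} Let $x,y\in\mathcal U$ and $0<c\le\min\{1,m(x,y)\}$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:monotone}
m(\cF x,\cF y)\ge c.
\end{equation}
If, in addition, $c<1$ and $\psi$ is not linear on $[0,\|x\|]$, then $\{\cF y-\mu(\cF x)^s:\mu\in[0,c],\,s\in\R\}$ is a compact subset of the open set $\cW$. So there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:improve}
m(\tilde x,\tilde y)\ge c+\varepsilon\quad\text{for all symmetric }(\tilde x,\tilde y)\text{ sufficiently $C^1$-close to }(\cF x,\cF y).
\end{equation}

\paragraph{Non-existence.}
By the invariance argument, $\cS_\omega$ preserves symmetric PM signals. The proof of Lemma~\ref{lem:pmp}~i) thus gives $|G(ik\omega)|\le|G(i\omega)|$ for odd $k$. It follows that $\|\cF x\|_2\le\kappa|G(i\omega)|\,\|x\|_2$ for symmetric $x$, which proves i).

\paragraph{Existence.}
Let $\kappa|G(i\omega)|>1$ and $y_0:=\delta\cos t$. By \eqref{eq:sigmoid}, $\psi(y_0)/\psi(\delta)$ converges boundedly and pointwise to some $w\in\cV^\ast$ as $\delta\downarrow0$, where $w=\cos t$ if $\kappa<\infty$. Hence,
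\[
\frac{\cF y_0-\lambda y_0^s}{\psi(\delta)}\ \longrightarrow\ -\cS_\omega w-\frac\lambda\kappa\cos(t+s)
\]
in $C^1$, uniformly in $\lambda\in[0,1]$ and $s$. The limits form a compact subset of $\cW$: they are non-zero sinusoids if $\kappa<\infty$, and equal $-\cS_\omega w$ otherwise. We can thus fix $\delta>0$ such that
\begin{equation}\label{eq:start}
\cF y_0-\lambda y_0^s\in\cW\qquad\text{for all }\lambda\in[0,1],\ s\in\R.
\end{equation}
By \eqref{eq:monotone}, the iterates $y_n:=\cF^ny_0$ satisfy $m(y_n,y_{n+1})\ge1$. By \eqref{eq:gauge}, the bounded sequence $|\hat y_n(1)|$ is nondecreasing. Let $u$ be a limit point of $(y_n)$. Then $|\widehat{\cF u}(1)|=|\hat u(1)|\ge\delta/2$, and $\cF u-u^s\in\cV$ for all $s$. For a suitable $s$, the first harmonic of $\cF u-u^s$ vanishes. By \eqref{eq:halfplane}, $\cF u=u^s$, i.e., $u$ is a wave.

\paragraph{Convergence and uniqueness.}
The function $\psi$ is not linear on $[0,\|u\|]$, since otherwise the first harmonic of $\cF u=u^s$ would give $\kappa|G(i\omega)|=1$. For $x\in\mathcal U$ and $n\ge1$, let $x_n:=\cF^nx$ and
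\[
a_n:=\min\{1,m(u,x_n)\},\qquad b_n:=\min\{1,m(x_n,u)\}.
\]
These numbers are positive, because $x_n$ and $u$ lie in the open set $\cW$. By \eqref{eq:monotone} and the shift-invariance of $m$, they are nondecreasing in $n$, with limits $a,b\in(0,1]$.

Let $x_{n_j}\to v$ in $C^1$. By \eqref{eq:gauge},
\begin{equation}\label{eq:twosided}
|\hat v(1)|\ge a|\hat u(1)|\qquad\text{and}\qquad|\hat u(1)|\ge b|\hat v(1)|.
\end{equation}
In particular, $v\in\mathcal U\cap\cW$ and $x_{n_j+1}\to\cF v$. For $\lambda\in[0,a)$, the signal $v-\lambda u^s$ lies in $\cV$ as a limit, and it is non-zero by \eqref{eq:twosided}. Thus, $m(u,v)\ge a$, and likewise $m(v,u)\ge b$.

If $a<1$, then \eqref{eq:improve} for the pair $(u,v)$ gives $a_{n_j+1}>a$ for large $j$, which is impossible. Hence, $a=1$. Lemma~\ref{lem:compare}~i) then yields $\|v\|\ge\|u\|$, so $\psi$ is not linear on $[0,\|v\|]$, and \eqref{eq:improve} for the pair $(v,u)$ gives $b=1$. Therefore, $|\hat v(1)|=|\hat u(1)|$ and $v-u^s\in\cV$ for all $s$. As above, $v$ is a shift of $u$. Since this holds for every limit point, the convergence follows. Choosing $x$ to be any wave gives uniqueness.

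\paragraph{Corollary~\ref{cor:df}.}
The first harmonic of $\cF_\omega u_\omega=u_\omega^\beta$ reads $e^{i\beta}=-G(i\omega)N^\ast(\omega)$. This proves i) and the claim on the modulus in iii). A dead time $\tau$ leaves the waves unchanged and replaces $\beta$ by $\beta-\omega\tau$, which proves ii).

For the continuity, let $\omega_j\to\omega$ in $\Omega$. For large $j$, \eqref{eq:start} holds at $\omega_j$ with the same $\delta$, so $|\hat u_{\omega_j}(1)|\ge\delta/2$. By compactness, every subsequence of $(u_{\omega_j})$ has a limit point in $\mathcal U\cap\cW$, and this is a wave of frequency $\omega$. By uniqueness, $N^\ast(\omega_j)\to N^\ast(\omega)$.

Next, shift $u_\omega$ such that it is positive on $(0,\pi)$, with a maximum at $t_0$. On $(0,\pi)$, both $u_\omega$ and $\psi(u_\omega)$ are integrals of the indicator functions of their non-empty strict superlevel sets. These sets are subintervals of $(0,\pi)$ with $t_0$ in their interior, so their midpoints lie in $(\frac{t_0}2,\frac{t_0+\pi}2)$. The integral of $e^{-it}$ over such an interval has the negative of the midpoint as its argument. Thus, the first harmonics of both signals lie in one open sector of angle $\pi/2$, and $\Re N^\ast(\omega)>0$. The last claim follows from the intermediate value theorem applied to $\arg(-G(i\omega))+\arg N^\ast(\omega)$.

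\section{Proof to Lemma~\ref{lem:strict}}\label{app:strict}
A system in $\PMP(\omega)$ preserves symmetric Lipschitz PM signals, and hence the set $\cV$ of their derivatives. If its transfer function is non-zero at $i\omega$, then it preserves $\cV^\ast$ by \eqref{eq:halfplane}. Since the factors commute, it suffices to treat one second order factor, whose impulse response has the required regularity.

Let $w\in\cV^\ast$ be nonnegative on $(a,a+\pi)$. The output $z$ is symmetric and solves $(\omega\frac d{dt}+p_1)(\omega\frac d{dt}+p_2)z=w$. Suppose that $z$ has a double zero at $t_0$, and thus at $t_0+\pi$. Integration by parts gives $\int_{t_0}^{t_0+\pi}wh\,dt=0$ for every solution $h$ of the homogeneous adjoint equation. As $|\Im p_j|<\omega$, a non-zero real solution $h$ has at most one zero in $[t_0,t_0+\pi]$, and this zero is simple. Choose $h$ to vanish at the point of $a+\pi\mathbb Z$ in $[t_0,t_0+\pi)$. Then $wh$ is of one sign and not almost everywhere zero, which is a contradiction.

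Hence, all zeros of $z$ are simple for every $w\in\cV^\ast$. Their number is therefore constant along the line segment from $w$ to $\sin(t-a)$, which lies in $\cV^\ast$. At its end, there are two zeros per period.

\section{Proof to Theorem~\ref{thm:discrete}}\label{app:discrete}
Here, $\hat y(k):=\frac1T\sum_{t=0}^{T-1}y(t)e^{-2\pi ikt/T}$. The piecewise linear interpolant $Y$ of a non-constant $y\in\PM(T)$ is periodically monotone, and its first harmonic is a positive multiple of $\hat y(1)$. By Lemma~\ref{lem:harmonic}, $\hat y(1)\neq0$. The zero-mean sequences with a unimodal period form a finite union of closed polyhedral cones. It follows that
\[
B:=\{y\in\PM(T):\ \overline y=0,\ \hat y(1)=1\}
\]
is a compact polyhedron.

The fractional delay $[D_\tau y](t):=Y(t-\tau)$ preserves $\PM(T)$. For $\tau=d+\theta$, its transfer function is $z^{-d}(1-\theta+\theta z^{-1})$. As $\tau$ runs through $\R/T\mathbb Z$, the value of this function at $e^{2\pi i/T}$ runs once around a regular $T$-gon. So it attains each argument exactly once, with modulus in $[\cos(\pi/T),1]$. Moreover, for $\lambda\in(0,1]$, the multiplier $\lambda^{1-\cos(2\pi k/T)}$ is a limit of powers of $D_\theta D_{-\theta}$. After normalizing the first harmonic, letting $\lambda\to0$ contracts $B$ to $2\cos(2\pi t/T)$.

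Define $u=b+Ay$ and $w(y,A)$ as in Step~1 of Appendix~\ref{app:exist}, with $G(1)$ in place of $G(0)$. Again $\min u\le0\le\max u$, so $w$ is continuous, non-constant and in $\PM(T)$. Thus, $\hat w(1)\neq0$, and there is a unique $\tau\in\R/T\mathbb Z$ for which $v:=-D_\tau\cS_gw$ has $\mu:=\hat v(1)>0$. Both $v$ and $\mu$ are continuous in $(y,A)$. The gain condition gives $\mu>1$ for $A=0$. Since $\psi$ is bounded, there is an $A_+>0$ such that $\mu<1$ for $A=A_+$.

By the Lefschetz fixed-point theorem \cite{granas}, the self-map
\[
(y,A)\mapsto\big(v/\mu,\ \min\{A_+,\max\{0,A+\mu-1\}\}\big)
\]
of the compact contractible polyhedron $B\times[0,A_+]$ has a fixed-point. There, $0<A<A_+$ and hence $\mu=1$. Together with the bias equation, this gives $u=-D_\tau\cS_g\psi(u)$. Since $\hat u(1)=A>0$, the minimal period of $u$ is $T$.

\end{document}
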